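\documentclass[journal]{IEEEtran}

\usepackage{amsmath,amssymb,amsthm}

\newtheorem{definition}{Definition}
\newtheorem{lemma}[definition]{Lemma}
\newtheorem{theorem}[definition]{Theorem}
\newtheorem{remark}[definition]{Remark}
\newtheorem{corollary}[definition]{Corollary}
\newtheorem{problem}[definition]{Problem}
\newtheorem{assumption}[definition]{Assumption}

\newcommand{\R}{\mathbb{R}}
\newcommand{\He}{\operatorname{He}}
\newcommand{\ul}{\underline{\lambda}}
\newcommand{\ee}{\mathrm{e}}

\title{\LARGE \bf Coupling synthesis for local consensus of large-scale polynomial multi-agent formations without an integrability condition}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
We consider identical agents with polynomial dynamics and a constant input matrix, on a compact trapping region with finitely many equilibria. We show that a convex condition on one agent, expressed by linear matrix inequalities (LMIs), is necessary and sufficient for the existence of a polynomial diffusive coupling that gives local exponential consensus. One coupling then works for all symmetric interconnections with a given spectral gap, with constants independent of the number of agents. The integrability condition required by earlier designs is removed by convex integration. As a consequence, for almost every polynomial agent, one input and one transmitted scalar give local consensus at any rate on any such region. Global consensus can be impossible under the same hypotheses, but we obtain it for all forward complete, fully actuated polynomial agents.
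\end{abstract}

\section{Introduction}

A large network of identical systems is tractable when its design reduces to a problem about one of them. For linear agents this reduction is exact. A diffusive coupling that gives consensus exists if and only if the agent is stabilisable, and one Riccati inequality yields a coupling that works for every graph with a large enough spectral gap \cite{tuna,li}.

Massioni and Scorletti \cite{ms} looked for a similar reduction for agents with polynomial dynamics. In their formations each agent transmits a polynomial $k(x_i)$ of its state, and it is driven by a weighted sum of the differences $k(x_j)-k(x_i)$. They address the analysis of a given coupling, and they leave its convex synthesis as an open question. The choice of $k$ matters: with a poor one, consensus is lost when the gain or the network becomes large \cite{heagy,pc}.

The closest results are those of Andrieu, Jayawardhana, Praly and Tarbouriech \cite{ajp,ajt}. They prove that local exponential consensus requires a state-dependent metric $M$ satisfying a Riccati-type inequality, and this inequality is convex in $M^{-1}$ \cite{ccm}. To obtain a diffusive coupling, they assume in addition that the differential gain $B^\top M$, where $B$ is the input matrix, is the derivative of a function, up to a state-dependent factor. This \emph{integrability condition} separates their necessary conditions from their sufficient ones, and it is not convex in $M^{-1}$. It can be met by backstepping for triangular agents \cite{ajt}. It is also assumed, exactly or approximately, in the non-local designs of \cite{giaccagli,cellier}. One can avoid it locally by transmitting whole states and multiplying their differences by $B^\top M(x_i)$, but the resulting law is no longer of the above form.

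In this paper we show that, for polynomial agents with constant $B$, on a compact trapping region with finitely many equilibria, \emph{an integrable metric exists whenever any metric does}. The convex condition is therefore exact for local consensus. If some differentiable static controller that vanishes at consensus, even a centralised one, works for two agents, then a polynomial diffusive coupling works for any number of agents. The proof adapts Nash's corrugations \cite{nash}: the lack of integrability is concentrated in thin walls, where trajectories spend little time. We deduce that one scalar signal generically suffices for local consensus, a possibility observed on hyperchaotic examples in \cite{peng}. We also show that the global version of the equivalence is false, and we solve the global problem for forward complete agents with full actuation.

\section{Preliminaries}

\subsection{Notation}
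The Euclidean norm and the induced matrix norm are written $\|\cdot\|$. The identity matrix is $I$, the vector of $N$ ones is $\mathbf{1}_N$, and $\He(X)=X+X^\top$. The symbols $\succ$ and $\succeq$ refer to the order of symmetric matrices, and $\otimes$ is the Kronecker product. The gradient and the Hessian of $\phi$ are $\nabla\phi$ and $\nabla^2\phi$. A function is \emph{smooth} on a compact set if it is $C^\infty$ in a neighbourhood of it. By the Weierstrass theorem, such a function can be approximated on the set by polynomials, together with its derivatives up to any given order.

\subsection{Agent dynamic}
Each of the $N\geqslant2$ agents obeys
\begin{equation}
\dot x_i=f(x_i)+Bu_i,\qquad x_i\in\R^n,\quad u_i\in\R^m,
\label{eq:agent}
\end{equation}
where $f$ is a polynomial vector field of degree at most $d$, and $B\in\R^{n\times m}$ has rank $m\geqslant1$. We write $J$ for the Jacobian of $f$, $\psi_t$ for the flow of the isolated agent $\dot y=f(y)$, and $\partial_f$ for the derivative along $f$, applied entrywise to matrices. The \emph{variational system} along the trajectory from $y$ is
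\begin{equation}
\dot\delta=J(\psi_t(y))\,\delta+Bv .
\label{eq:var}
\end{equation}

\begin{definition}[Trapping region]
A trapping region is a nonempty compact set $\Omega=\{y:\omega(y)\geqslant0\}$, where $\omega$ is a polynomial such that $\partial_f\omega>0$ wherever $\omega=0$.
\end{definition}

Such a set is forward invariant. It may contain several attractors, including chaotic ones.

\subsection{Formations}
\begin{definition}[Formation]
The formation with polynomial coupling $k:\R^n\to\R^m$ and pattern matrix $\mathcal P\in\R^{N\times N}$ is the system \eqref{eq:agent} with
\begin{equation}
u_i=-\sum_{j=1}^N\mathcal P_{ij}\,k(x_j).
\label{eq:coupling}
\end{equation}
\end{definition}

If $\chi_i$ lists the monomials of $x_i$, with $f(x_i)=A_a\chi_i$ and $-Bk(x_i)=A_b\chi_i$, this is the model $\dot x=(I\otimes A_a+\mathcal P\otimes A_b)\chi$ of \cite{ms}. A number $\ul>0$ is fixed throughout.

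\begin{assumption}\label{ass:P}
The matrix $\mathcal P$ is symmetric, $\mathcal P\mathbf 1_N=0$, and its other $N-1$ eigenvalues are at least $\ul$.
\end{assumption}

We impose no upper bound on the eigenvalues and no sign condition on the entries.

\subsection{Problem formulation}
Let $\bar x=\frac1N\sum_ix_i$ and $e_i=x_i-\bar x$, with $\|e\|^2=\sum_i\|e_i\|^2$. A closed loop reaches \emph{local consensus} on $\Omega$ with constants $r,C,\beta>0$ if every solution with $\bar x(0)\in\Omega$ and $\|e(0)\|\leqslant r$ exists for all $t\geqslant0$ and satisfies
\begin{equation}
\|e(t)\|\leqslant C\ee^{-\beta t}\|e(0)\| .
\label{eq:cons}
\end{equation}

\begin{problem}\label{pro}
Given a trapping region $\Omega$ and $\alpha\geqslant0$, find a polynomial $k$ and constants $r,C>0$, $\beta>\alpha$ such that, for every $N$ and every $\mathcal P$ satisfying Assumption~\ref{ass:P}, the formation reaches local consensus on $\Omega$ with these constants.
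\end{problem}

\section{Formation Lyapunov function}

We will use couplings of the form $k=B^\top\nabla\phi$. The quadratic formation Lyapunov function of \cite{ms} is replaced by the following one.

\begin{definition}[Formation Lyapunov function candidate]
Let $\phi$ be a polynomial and $R$ a symmetric polynomial matrix with $RB=0$. The associated candidate is
\begin{equation}
V(x)=\sum_{i=1}^N\Big(\phi(x_i)-\phi(\bar x)+\tfrac12e_i^\top R(\bar x)e_i\Big),
\label{eq:V}
\end{equation}
and its metric is $M=\nabla^2\phi+R$.
\end{definition}

The part involving $\phi$ is the gap in Jensen's inequality, or equivalently a sum of Bregman divergences \cite{bregman}. The metric is integrable, since $B^\top M$ is the Jacobian of $k$. For a smooth symmetric matrix $M$ we set
\[
\mathcal L(M)=\partial_fM+\He(MJ)+2\alpha M .
\]

\begin{lemma}\label{lem:V}
Let $\Omega$ be a trapping region. If the metric of a candidate \eqref{eq:V} satisfies
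\begin{equation}
M\succ0,\qquad \mathcal L(M)-2\ul MBB^\top M\prec0
\label{eq:ric}
\end{equation}
on $\Omega$, then $k=B^\top\nabla\phi$ solves Problem~\ref{pro}.
\end{lemma}

\begin{proof}
The $O(\cdot)$ terms below are uniform in $N$, $\mathcal P$, $\bar x\in\Omega$ and $\|e\|\leqslant1$. Since $\sum_ie_i=0$, we have $V=\sum_iV_1(\bar x,e_i)$ with
\[
V_1(y,\epsilon)=\phi(y+\epsilon)-\phi(y)-\nabla\phi(y)^\top\epsilon+\tfrac12\epsilon^\top R(y)\epsilon .
\]
This polynomial equals $\frac12\epsilon^\top M(y)\epsilon$ plus terms of degree at least three in $\epsilon$. Moreover $B^\top\nabla_\epsilon V_1=k(y+\epsilon)-k(y)$.

Let $\bar f$ and $\bar k$ be the averages of the $f(x_i)$ and of the $k(x_i)$. Since $\sum_iu_i=0$, we have $\dot{\bar x}=\bar f$ and $\dot e_i=f(x_i)-\bar f+Bu_i$. The contribution of the inputs to $\dot V$ is therefore exactly
\begin{equation}
\sum_ik(x_i)^\top u_i\leqslant-\ul\sum_i\|k(x_i)-\bar k\|^2,
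\label{eq:diss}
\end{equation}
where the inequality is Assumption~\ref{ass:P}. Taylor's formula gives $\bar f=f(\bar x)+O(\|e\|^2/N)$ and
\begin{align*}
f(x_i)-\bar f&=J(\bar x)e_i+O(\|e_i\|^2+\|e\|^2/N),\\
k(x_i)-\bar k&=B^\top M(\bar x)e_i+O(\|e_i\|^2+\|e\|^2/N).
\end{align*}
By compactness, the second matrix in \eqref{eq:ric} is at most $-4\mu M$ for some $\mu>0$. Using $\sum_i\|e_i\|^3\leqslant\|e\|^3$ and $\frac1N\sum_i\|e_i\|\leqslant\|e\|$, we obtain
\begin{align*}
V&=\tfrac12\textstyle\sum_ie_i^\top M(\bar x)e_i+O(\|e\|^3),\\
\dot V&\leqslant-(\alpha+2\mu)\textstyle\sum_ie_i^\top M(\bar x)e_i+O(\|e\|^3).
\end{align*}
Put $\beta=\alpha+\mu$. There are $r_0,c_1,c_2>0$, independent of $N$ and $\mathcal P$, such that $c_1\|e\|^2\leqslant V\leqslant c_2\|e\|^2$ and $\dot V\leqslant-2\beta V$ on the compact set $\{\bar x\in\Omega,\ \|e\|\leqslant r_0\}$. For $r_0$ small enough, also $\nabla\omega(\bar x)^\top\bar f>0$ at the points of this set where $\omega(\bar x)=0$. Take $C=\sqrt{c_2/c_1}$ and $r=r_0/(2C)$. A solution with $\bar x(0)\in\Omega$ and $\|e(0)\|\leqslant r$ cannot leave the set, and it satisfies \eqref{eq:cons}.
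\end{proof}

\begin{remark}
We do not use the analysis test in Theorem~7 of the arXiv version of \cite{ms}. Its proof discards the slack term of the first mode, which need not vanish. For $n=1$, $d=2$ and $A_a=A_b=0$, the test with $l=1$, $L_1=1$ reduces to $2\tau_1+\lambda_i\leqslant0$. This is feasible, although the agents do not move.
\end{remark}

\section{Main result}

Two lemmas precede the theorem. In this section $\Omega$ is a trapping region. The first lemma provides families of thin walls in which no moving trajectory stays for long.

\begin{lemma}\label{lem:walls}
Almost every polynomial $\theta$ of degree at most $n+1$ has the following property. Let $\Omega'\subset\Omega$ be compact and free of equilibria, and let $0<\eta<1/2$. Then, for all large enough $\nu$ and all $y\in\Omega'$, the set
\[
\{t\in[0,1]:\ \nu\,\theta(\psi_t(y))\in[0,\eta]+\mathbb Z\}
\]
has measure at most $3\eta$.
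\end{lemma}

\begin{proof}
Let $\Theta$ be the space of these polynomials. If $f(y)\neq0$, the linear map
\[
\theta\mapsto\big(\partial_f\theta(y),\dots,\partial_f^{n+1}\theta(y)\big)
\]
is onto. Indeed, on the polynomials $(f(y)^\top(\cdot-y))^j$, $j=1,\dots,n+1$, it is triangular with nonzero diagonal. The pairs $(y,\theta)$ with $f(y)\ne0$ at which it vanishes thus form a manifold of dimension $\dim\Theta-1$, whose projection on $\Theta$ is a null set. Take $\theta$ outside this set. For $y\in\Omega'$, the function $\vartheta(t)=\theta(\psi_t(y))$ is analytic and not constant, so $\dot\vartheta$ has finitely many zeros in $[0,1]$.

Choose a continuous nonnegative $1$-periodic function that equals $1$ on $[0,\eta]$ and has mean $2\eta$. Write it as $2\eta+\tau'$, with $\tau$ periodic. The measure to be estimated is at most $2\eta+\int_0^1\tau'(\nu\vartheta)\,dt$. For any $\epsilon>0$, the last integral equals
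\[
\int_0^1\frac{\epsilon\,\tau'(\nu\vartheta)}{\dot\vartheta^2+\epsilon}\,dt
+\frac1\nu\int_0^1\frac{\dot\vartheta}{\dot\vartheta^2+\epsilon}\,\frac{d}{dt}\tau(\nu\vartheta)\,dt .
\]
The quantity $\int_0^1\epsilon/(\dot\vartheta^2+\epsilon)\,dt$ is continuous in $y$ and decreases to $0$ with $\epsilon$. By Dini's theorem it does so uniformly on $\Omega'$. We can thus fix $\epsilon$ so that the first term is at most $\eta/2$ for all $\nu$ and $y$. An integration by parts then shows that the second term is $O(1/\nu)$, uniformly in $y$.
\end{proof}

A linear change of coordinates preserves the form $k=B^\top\nabla\phi$ and affects only $r$ and $C$. In the proofs of this section we therefore take $B=[\,0\ \ I\,]^\top$, and we partition matrices into blocks of sizes $n-m$ and $m$. For $H\succ0$ and $m<n$, define the \emph{slope} and the Schur complement
\[
F(H)=-H_{22}^{-1}H_{21},\qquad S(H)=H_{11}+H_{12}F(H).
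\]
The kernel of $B^\top H$ is the graph of $F(H)$, and $F(cH)=F(H)$ for $c>0$.

For a Hessian $H=\nabla^2\phi$, these kernels are tangent to the level sets of $B^\top\nabla\phi$. For a general metric they need not be tangent to any family of surfaces. The next lemma, which is the key step, shows that this obstruction disappears when slopes are compared on average along trajectories. The decomposition into rank-one terms and the use of fast oscillations come from convex integration \cite{nash,gromov}. Prescribing a derivative outside a small set is in the spirit of \cite{alberti}. Here we must also preserve convexity and keep the slope bounded on the exceptional set.

\begin{lemma}\label{lem:hess}
Let $m<n$, let $\Omega$ contain finitely many equilibria, and let $M_0\succ0$ be smooth on $\Omega$. For every $\varepsilon>0$ there is a polynomial $\phi$, with $\nabla^2\phi\succ0$ on $\Omega$, such that $\Delta=\|F(\nabla^2\phi)-F(M_0)\|$ satisfies
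\begin{equation}
\max_{y\in\Omega}\int_0^1\Delta(\psi_t(y))\,dt<\varepsilon .
\label{eq:L1}
\end{equation}
\end{lemma}

\begin{proof}
\emph{Step 1: rank-one decompositions.}
Consider vectors $\xi_1,\dots,\xi_p$ such that the map $L(a)=\sum_ja_j\xi_j\xi_j^\top$ is onto the symmetric matrices. Let $\mathcal C$ be the image under $L$ of the vectors with positive entries. It is an open convex cone of positive definite matrices, and adding vectors to the family can only enlarge it. Every $X\succ0$ lies in such a cone, because $X-\epsilon\sum_j\xi_j\xi_j^\top$ is a sum of $n$ matrices $\xi\xi^\top$ for small $\epsilon>0$. By compactness we can choose the family so that $M_0(\Omega)\subset\mathcal C$.

We will use the following stability property.

$(\ast)$ \emph{Let $X:\Omega\to\mathcal C$ be smooth. If the smooth vector fields $\zeta_j$ are uniformly close enough to the $\xi_j$ on $\Omega$, then $X=\sum_ja_j\zeta_j\zeta_j^\top$ on $\Omega$, with smooth positive $a_j$.}

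To prove it, let $L^+$ be the pseudoinverse of $L$. If $X(y_0)=L(a^0)$ with $a^0$ positive, then $a^0+L^+(X(y)-X(y_0))$ is positive near $y_0$. A partition of unity gives a smooth positive $a$ with $L(a)=X$. Let $L_y$ be the map built from the $\zeta_j(y)$. When it is close to $L$, it is onto, and $a+L_y^+(X-L_y(a))$ gives the required coefficients.

Applying $(\ast)$ to $M_0$ with constant $\zeta_j$, we may move the $\xi_j$ into general position. We may thus assume that
\begin{itemize}
\item[(a)] any $m$ of the vectors $B^\top\xi_j$ are independent;
\item[(b)] each function $\xi_j^\top y$ takes distinct values at distinct equilibria in $\Omega$.
\end{itemize}

\emph{Step 2: the equilibria.}
Write $M_0=\sum_ja_j\xi_j\xi_j^\top$ with $a_j>0$. By (b), there are smooth $h_j:\R\to\R$ with $h_j''>0$ such that $h_j''(\xi_j^\top y)=a_j(y)$ at each of the finitely many equilibria $y\in\Omega$. The Hessian of $\phi_0(y)=\sum_jh_j(\xi_j^\top y)$ lies in $\mathcal C$, and it equals $M_0$ at the equilibria. Fix $\kappa\in(0,1)$ so small that
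\[
D=\nabla^2\phi_0-\kappa M_0
\]
lies in $\mathcal C$ on $\Omega$. At the equilibria, $D=(1-\kappa)M_0$.

Choose polynomials $\theta_j$ with the property of Lemma~\ref{lem:walls}, and put $\zeta_j=\nabla\theta_j$. We take $\theta_j$ so close to $\xi_j^\top y$ that the $\zeta_j$ satisfy (a) at every point of $\Omega$, and that $(\ast)$ applies to both $M_0$ and $D$. In particular
\[
D=\textstyle\sum_jc_j\zeta_j\zeta_j^\top,\qquad c_j>0\text{ smooth}.
\]

\emph{Step 3: a bound on slopes.}
There is a constant $\Gamma$ such that
\begin{equation}
\Big\|F\Big(\sum_jt_j\zeta_j(y)\zeta_j(y)^\top\Big)\Big\|\leqslant\Gamma
\label{eq:Gamma}
\end{equation}
for all $y\in\Omega$ and \emph{all} $t_1,\dots,t_p>0$. Indeed, let $[\,Z\ \ Y\,]$ be the matrix with rows $\zeta_j^\top$, where $Y$ has $m$ columns, and let $\Lambda=\operatorname{diag}(t_j)$. Cramer's rule and the Cauchy--Binet formula give the classical least squares identity \cite{bental}
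\[
(Y^\top\Lambda Y)^{-1}Y^\top\Lambda Z=\frac{\sum_K\pi_KY_K^{-1}Z_K}{\sum_K\pi_K}.
\]
Here $K$ runs over the sets of $m$ rows, and $\pi_K=(\det Y_K)^2\prod_{j\in K}t_j>0$. The left-hand side is minus the slope. By (a) and compactness, the matrices $Y_K^{-1}Z_K$ are bounded on $\Omega$, which proves \eqref{eq:Gamma}.

\emph{Step 4: corrugation.}
Fix $\eta\in(0,1/2)$ with $(2+6p\Gamma)\eta<\varepsilon$. Let $\gamma:\R^n\to[0,1]$ be smooth, equal to $0$ near the equilibria in $\Omega$, and equal to $1$ outside a neighbourhood of them. Set
\[
G=\nabla^2\phi_0-\gamma D=\kappa M_0+(1-\gamma)D .
\]
Since $D$ is a positive multiple of $M_0$ at the equilibria, we can take the neighbourhood so small that $\|F(G)-F(M_0)\|\leqslant\eta$ on $\Omega$.

Let $w\geqslant0$ be smooth and $1$-periodic, with mean $1$, and zero outside $[0,\eta]+\mathbb Z$. Let $\sigma$ be a periodic solution of $\sigma''=w-1$. Define
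\begin{equation}
\phi_\nu=\phi_0+\frac{\gamma}{\nu^2}\sum_{j=1}^pc_j\,\sigma(\nu\theta_j).
\label{eq:corr}
\end{equation}
As $\nu\to\infty$, we have $\nabla^2\phi_\nu=H_\nu+O(1/\nu)$ on $\Omega$, where
\[
H_\nu=G+\gamma\sum_jc_j\,w(\nu\theta_j)\,\zeta_j\zeta_j^\top .
\]
The matrices $H_\nu$ are bounded independently of $\nu$, and $H_\nu\succeq\kappa M_0$. For large $\nu$ it follows that $\nabla^2\phi_\nu\succ0$ and $\|F(\nabla^2\phi_\nu)-F(H_\nu)\|\leqslant\eta$ on $\Omega$.

Both $G$ and $H_\nu$ are positive combinations of the $\zeta_j\zeta_j^\top$, so $\|F(H_\nu)-F(G)\|\leqslant2\Gamma$ by \eqref{eq:Gamma}. They differ only where $\gamma\ne0$ and some $\nu\theta_j$ lies in $[0,\eta]+\mathbb Z$. Let $\Omega'$ be the set of $y\in\Omega$ whose trajectory meets the support of $\gamma$ during $[0,1]$. It is compact and free of equilibria. By Lemma~\ref{lem:walls}, for large $\nu$ a trajectory from $\Omega'$ has $H_\nu\neq G$ for a time at most $3p\eta$ during $[0,1]$. For the other trajectories this time is zero.

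The integral in \eqref{eq:L1}, computed for $\phi_\nu$, is thus at most $(2+6p\Gamma)\eta<\varepsilon$. Any polynomial $\phi$ close enough to $\phi_\nu$ in the $C^2$ sense on $\Omega$ has the required properties.
\end{proof}

\begin{theorem}\label{the:main}
Consider the agent \eqref{eq:agent}, a trapping region $\Omega$ containing finitely many equilibria of $f$, and $\alpha\geqslant0$. The following statements are equivalent.
\begin{enumerate}
\item For some $N\geqslant2$, some $C^1$ static feedback of the whole state $x$, vanishing when $e=0$, gives local consensus on $\Omega$ with a rate $\beta>\alpha$.
\item For every $y\in\Omega$ and every $\delta(0)$, there is a piecewise continuous input $v$ for which the solution of \eqref{eq:var} satisfies $\ee^{\alpha t}\delta(t)\to0$.
\item There is a symmetric polynomial matrix $W$ such that, on $\Omega$,
\begin{equation}
\begin{gathered}
W\succ0,\\
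\partial_fW-\He(JW)-2\alpha W+BB^\top\succ0 .
\end{gathered}
\label{eq:lmi}
\end{equation}
\item Problem~\ref{pro} has a solution $k=B^\top\nabla\phi$, where $\phi$ is a polynomial with $\nabla^2\phi\succ0$ on $\Omega$.
\end{enumerate}
\end{theorem}

The new implication is 3)$\Rightarrow$4). The passage from 1) to 3) is a compact, rate-preserving version of the necessary conditions of \cite{ajp,ajt}, and we prove it for completeness.

\begin{proof}
4)$\Rightarrow$1) is immediate.

1)$\Rightarrow$2). Start from $x_1=y+\epsilon\delta(0)/2$, $x_2=y-\epsilon\delta(0)/2$, and $x_i=y$ for $i>2$. For $\epsilon=0$ all agents follow $\psi_t(y)$. Let $\delta$ and $v$ be the derivatives of $x_1-x_2$ and $u_1-u_2$ with respect to $\epsilon$ at $0$. They satisfy \eqref{eq:var}, and \eqref{eq:cons} gives $\|\delta(t)\|\leqslant C\ee^{-\beta t}\|\delta(0)\|$.

2)$\Rightarrow$3). Let $A=J+\alpha I$, and consider $\dot\delta=A(\psi_t(y))\delta+Bv$ with the running cost $\|\delta\|^2+\|v\|^2$. For each $y\in\Omega$ and each unit vector $\delta(0)$, some input gives $\|\delta(T)\|<1/2$ at some time $T\geqslant1$. The same input and time work for nearby initial data. By compactness finitely many of them suffice, and their costs are uniformly bounded. Rescaling and concatenating these inputs gives an infinite-horizon cost at most $c\|\delta(0)\|^2$, with $c$ independent of $y$.

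Let $X_T(y)\succ0$ be the matrix of the optimal cost on $[0,T]$, so that $X_T\preceq cI$ on $\Omega$. The function $t\mapsto X_{T-t}(\psi_t(y))$ solves the Riccati differential equation with zero terminal value. Hence $X_T(y)$ is smooth in $(T,y)$, and
\[
\partial_TX_T=\partial_fX_T+\He(X_TA)-X_TBB^\top X_T+I .
\]
For $W_T=X_T^{-1}$ this reads
\[
\partial_fW_T-\He(AW_T)+BB^\top=W_T^2+\partial_TW_T .
\]
Let $W$ be the average of $W_T$ over $T\in[1,1+\tau]$. The left-hand side is affine in $W_T$, so
\[
\partial_fW-\He(AW)+BB^\top\succeq c^{-2}I-W_1/\tau .
\]
This is positive definite on $\Omega$ for large $\tau$. A $C^1$ polynomial approximation of $W$ gives \eqref{eq:lmi}.

3)$\Rightarrow$4). If $m=n$, Lemma~\ref{lem:V} applies with $\phi=c\|y\|^2$, $R=0$ and $c$ large. Let $m<n$, and define
\[
\mathcal R(S,F)=\partial_fS+\He\big(S(J_{11}+J_{12}F)\big)+2\alpha S .
\]
For a smooth $M\succ0$, the columns of $E=[\,I\ \ F(M)^\top]^\top$ span the kernel of $B^\top M$. We have $ME=[\,S(M)\ \ 0\,]^\top$, hence $E^\top ME=S(M)$ and $(\partial_fE)^\top ME=0$. Therefore
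\begin{equation}
E^\top\mathcal L(M)E=\mathcal R\big(S(M),F(M)\big).
\label{eq:red}
\end{equation}

By \eqref{eq:lmi}, $M_0=W^{-1}$ satisfies $\mathcal L(M_0)\prec M_0BB^\top M_0$. Put $S_0=S(M_0)$ and $F_0=F(M_0)$. Then \eqref{eq:red} gives $\mathcal R(S_0,F_0)\prec0$. By compactness there are $\mu,c>0$ such that, on $\Omega$ and for every matrix $F$,
\begin{equation}
\mathcal R(S_0,F)\preceq\big(-3\mu+c\|F-F_0\|\big)S_0 .
\label{eq:pert}
\end{equation}

Take $\phi$ and $\Delta$ from Lemma~\ref{lem:hess} with $\varepsilon=\mu/c$. Choose a polynomial $g$ with $c\Delta\leqslant g\leqslant c\Delta+\mu$ on $\Omega$, and set
\[
h(y)=\int_0^1(1-t)\,g(\psi_t(y))\,dt .
\]
This function is smooth on $\Omega$. Integrating by parts and using \eqref{eq:L1},
\[
\partial_fh=-g+\int_0^1g\circ\psi_t\,dt\leqslant-c\Delta+2\mu .
\]
With $S_1=\ee^hS_0$ and $F_1=F(\nabla^2\phi)$, inequality \eqref{eq:pert} now gives
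\[
\mathcal R(S_1,F_1)=\ee^h\big(\mathcal R(S_0,F_1)+(\partial_fh)S_0\big)\preceq-\mu S_1 .
\]

Define
\[
R=\begin{bmatrix}S_1-S(\nabla^2\phi)&0\\0&0\end{bmatrix},\qquad M=\nabla^2\phi+R .
\]
Then $RB=0$. The block $M_{22}$ is positive definite and its Schur complement is $S_1$, so $M\succ0$. Also $F(M)=F_1$. By \eqref{eq:red}, $\mathcal L(M)$ is negative definite on the kernel of $B^\top M$. Thus $\|B^\top M\delta\|$ is bounded away from zero on the compact set of pairs $(y,\delta)$ with $y\in\Omega$, $\|\delta\|=1$ and $\delta^\top\mathcal L(M)\delta\geqslant0$. It follows that $\mathcal L(M)\prec c'MBB^\top M$ on $\Omega$ for some $c'>0$.

Multiplying $\phi$ and $R$ by $c'/(2\ul)$ gives \eqref{eq:ric}. These strict inequalities persist when the nonzero block of $R$ is replaced by a close $C^1$ polynomial approximation. Lemma~\ref{lem:V} concludes the proof.
\end{proof}

Condition \eqref{eq:lmi} is affine in $W$ and involves neither $N$ nor $\mathcal P$. A symmetric polynomial matrix is positive definite on the compact set $\{\omega\geqslant0\}$ if and only if it equals $\epsilon I+\Sigma_0+\omega\Sigma_1$, with $\epsilon>0$ and $\Sigma_0,\Sigma_1$ matrix sums of squares \cite{schmudgen,scherer}. Under the hypotheses of the theorem, Problem~\ref{pro} is therefore solvable if and only if one member of a sequence of finite LMI problems, indexed by the degree, is feasible. The coupling is then built from $W$ through \eqref{eq:corr}.

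The same coupling also stabilises every linearised mode $\dot\delta=(J-\lambda BB^\top M)\delta$ with complex $\lambda$ and $\operatorname{Re}\lambda\geqslant\ul$, as one sees by differentiating $\delta^*M\delta$. In the language of \cite{pc}, its master stability function is below $-\alpha$ on this whole half-plane.

\section{Variations on the main result}

\subsection{One scalar signal}

The conditions of Theorem~\ref{the:main} turn out to be generic, even with a single input and however many unstable directions the agent has.

\begin{corollary}\label{cor}
Fix $n\geqslant2$, $d\geqslant1$ and a nonzero column $B\in\R^n$. For Lebesgue almost every polynomial vector field $f$ of degree at most $d$, Problem~\ref{pro} has a scalar solution $k$ for every trapping region of $f$ and every $\alpha\geqslant0$.
\end{corollary}

\begin{proof}
We may take $B$ to be the last coordinate vector. Set $b_0=B$ and $b_{j+1}=Jb_j-\partial_fb_j$. Let $\mathcal Z_f$ be the algebraic set of the points $y\in\mathbb C^n$ at which the $b_j(y)$ do not span $\mathbb C^n$. Along the adjoint equation $\dot q=-J(\psi_t(y))^\top q$ we have $\frac d{dt}(q^\top b_j)=-q^\top b_{j+1}$. By analyticity, $y\in\mathcal Z_f$ if and only if some nonzero adjoint solution satisfies $q^\top B\equiv0$. Hence $\mathcal Z_f$ is invariant under the local flow, and \eqref{eq:var} is controllable on $[0,1]$ for every $y\in\Omega\setminus\mathcal Z_f$.

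We first show that $\mathcal Z_f$ is generically finite. Let $g$ be the homogeneous part of degree $d$ of $f$. The field $b_j$ has degree at most $j(d-1)$, and its part of that degree is the corresponding field for $g$. If $\mathcal Z_f$ is unbounded, any limit of $y/\|y\|$ as $y\to\infty$ in $\mathcal Z_f$ is therefore a nonzero point of $\mathcal Z_g$. The equations of $\mathcal Z_g$ are homogeneous in $y$. By projective elimination \cite{clo}, the $g$ for which they have a nonzero solution form an algebraic set.

This set is proper, as Jouanolou's field \cite{jouanolou} shows. Let $g_i(y)=y_{i+1}^d$, with indices modulo $n$. If one coordinate vanishes identically along a trajectory, then so does the next, and the trajectory is zero. The adjoint equation is $\dot q_{i+1}=-d\,y_{i+1}^{d-1}q_i$. Along a nonzero trajectory, $q_n\equiv0$ thus forces $q_{n-1}\equiv0$, and successively $q\equiv0$.

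For almost every real $f$, the complex algebraic set $\mathcal Z_f$ is therefore bounded, hence finite. Being invariant, it consists of equilibria.

It remains to treat the real equilibria. The polynomial
\[
\det J\cdot\det[\,B\ \ JB\ \cdots\ J^{n-1}B\,]
\]
does not depend on $f(0)$, and it is nonzero at the origin for almost every $J(0)$. Its real zero set is then null, and so is the image of this set under $f-f(0)$. For almost every value of $f(0)$, no equilibrium lies in this zero set. By Fubini's theorem, for almost every $f$ the real equilibria are isolated. They also lie outside $\mathcal Z_f$, since $b_j=J^jB$ there.

For such $f$, each trapping region contains finitely many equilibria and no point of $\mathcal Z_f$. Statement 2) of Theorem~\ref{the:main} then holds for every $\alpha$.
\end{proof}

\subsection{Global consensus with full actuation}

Section~\ref{sec:planar} shows that Theorem~\ref{the:main} has no global counterpart in general. With full actuation, however, the function \eqref{eq:V} gives a global result with an explicit coupling. Nonlinear couplings were used for global synchronisation in \cite{pavlov18,pavlov22}, under incremental passivity-type hypotheses. The statement below covers all forward complete polynomial agents, allows negative weights, and excludes finite escape caused by the coupling.

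\begin{theorem}\label{the:global}
Let $B=I$, and assume that all solutions of $\dot y=f(y)$ exist for all $t\geqslant0$. Let $l\geqslant1$ be an integer with $2l\geqslant d-1$, and let $\beta>0$. There is $c_0$, independent of $N$ and $\mathcal P$, such that the coupling
\[
k(y)=c\,(1+\|y\|^2)^l\,y,\qquad c\geqslant c_0,
\]
has the following property. Under Assumption~\ref{ass:P}, every solution of the formation exists for all $t\geqslant0$. Moreover, for each solution there is a trajectory $y(t)$ of the isolated agent, defined for large $t$, such that $\|x_i(t)-y(t)\|=O(\ee^{-\beta t})$ for all $i$.
\end{theorem}

\begin{proof}
The symbols $\lesssim$, $\gtrsim$ and $\asymp$ hide positive constants that depend only on $f$ and $l$. Put $\langle y\rangle=(1+\|y\|^2)^{1/2}$ and $\phi=\langle y\rangle^{2l+2}/(2l+2)$. Then $k=c\nabla\phi$ and $\nabla^2\phi\asymp\langle y\rangle^{2l}I$. We have
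\begin{equation}
\int_0^1(1-t)\langle y+t\epsilon\rangle^{2l}dt\asymp(\langle y\rangle+\|\epsilon\|)^{2l},
\label{eq:hom}
\end{equation}
because the left-hand side is a positive definite form of degree $2l$ evaluated at $(1,y,\epsilon)$. Take $V$ as in \eqref{eq:V} with $R=0$, and let $w_i=\langle\bar x\rangle+\|e_i\|$. By Taylor's formula and \eqref{eq:hom},
\[
V\asymp\textstyle\sum_iw_i^{2l}\|e_i\|^2 .
\]

Let $Q=\sum_iw_i^{4l}\|e_i\|^2$. From \eqref{eq:hom} we also get
\[
\|\nabla\phi(x_j)-\nabla\phi(x_i)\|^2\gtrsim(\langle x_i\rangle+\|x_j-x_i\|)^{4l}\|x_j-x_i\|^2 .
\]
The right-hand side is convex in $x_j$, and $\langle x_i\rangle+\|e_i\|\asymp w_i$. Averaging over $j$ and summing over $i$ gives
\[
\sum_i\|k(x_i)-\bar k\|^2=\frac1{2N}\sum_{i,j}\|k(x_i)-k(x_j)\|^2\gtrsim c^2Q .
\]
Now $\dot V=\sum_i(\nabla\phi(x_i)-\nabla\phi(\bar x))^\top(f(x_i)+u_i)$. By \eqref{eq:diss}, the inputs contribute at most $-c_1c\ul Q$, where $c_1>0$ depends only on $f$ and $l$. Each term involving $f$ is the same polynomial in $(\bar x,e_i)$, of degree at most $4l+2$, and it vanishes for $e_i=0$. The parts that are linear in $e_i$ cancel in the sum, so these terms add up to $\lesssim Q$. Finally, $Q\gtrsim\langle\bar x\rangle^{2l}V$.

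Choose $L$ such that $\|f(y+\epsilon)-f(y)\|\leqslant L\langle y\rangle^{2l}\|\epsilon\|$ for all $y$ and $\|\epsilon\|\leqslant1$, and let $\gamma=\max(2\beta,L+1)$. The above estimates provide $c_0$ such that, for $c\geqslant c_0$,
\[
\dot V\leqslant-\gamma\langle\bar x\rangle^{2l}V .
\]
Consider a solution on its maximal interval $[0,T)$, and let $\tau(t)=\int_0^t\langle\bar x\rangle^{2l}ds$, so that $\dot\tau\geqslant1$. Both $\|e\|^2$ and $\|\bar f-f(\bar x)\|$ are $\lesssim V$. Hence, with $K$ depending on the initial state,
\begin{equation}
\|e\|^2+\|\dot{\bar x}-f(\bar x)\|\leqslant K\ee^{-\gamma\tau(t)} .
\label{eq:fast}
\end{equation}
In particular, the derivative of $\log\langle\bar x\rangle$ is at most a constant times $\dot\tau$. If $\tau$ were bounded, then $T$ would be finite and $x$ bounded, contradicting maximality. So $\tau(t)\to\infty$ as $t\to T$, and we can fix $t_0$ with $K\ee^{-\gamma\tau(t_0)}<1$.

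For $t_1\in(t_0,T)$, let $y_{t_1}$ be the trajectory of the isolated agent that passes through $\bar x(t_1)$ at time $t_1$. Going backwards from $t_1$, as long as $\|y_{t_1}-\bar x\|\leqslant1$, Gronwall's inequality gives
\begin{align*}
\|y_{t_1}(t)-\bar x(t)\|&\leqslant K\int_t^{t_1}\ee^{L(\tau(s)-\tau(t))-\gamma\tau(s)}ds\\
&\leqslant K\ee^{-\gamma\tau(t)} .
\end{align*}
The bound therefore holds on all of $[t_0,t_1]$. Let $t_1\to T$ along a sequence for which $y_{t_1}(t_0)$ converges. The trajectory $y$ starting from the limit exists on $[t_0,\infty)$, and by continuous dependence it satisfies the same bound on $[t_0,T)$. If $T$ were finite, $x$ would again be bounded. Thus $T=\infty$, and the claim follows from this bound, \eqref{eq:fast} and $\tau(t)\geqslant t$.
\end{proof}

For instance, a cubic coupling on all states is enough for every forward complete agent of degree at most three. This includes the standard Van der Pol and Lorenz systems.

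\section{Examples}

The first example applies the test to a chaotic oscillator. The other two show that the local character of Theorem~\ref{the:main} and its hypothesis on the equilibria cannot be dropped. We use the fact that local consensus of two agents, with nonzero eigenvalue $\lambda$, requires $J-\lambda B\,\partial k/\partial y$ to be Hurwitz at every equilibrium in $\Omega$.

\subsection{R\"ossler oscillator}
For $a,b,c>0$, consider
\[
\left\{\begin{array}{l}
\dot y_1=-y_2-y_3+u\\
\dot y_2=y_1+ay_2\\
\dot y_3=b+y_3(y_1-c).
\end{array}\right.
\]
With $k=y_1$, this is the standard example of consensus being lost at large eigenvalues \cite{heagy,pc}. There are at most two equilibria. Suppose that a nonzero adjoint solution along a free trajectory has $q_1\equiv0$. Then $q_2+y_3q_3\equiv0$, and differentiating gives $aq_2\equiv bq_3$. Hence $y_3\equiv-b/a$. The equations of motion then give $y_1\equiv a+c$, $y_2\equiv b/a$ and $a+b+c=0$, which is impossible.

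The variational system is thus controllable along every trajectory. On any trapping region, and for any rate, some scalar polynomial coupling through the same input gives local consensus for all eigenvalues in $[\ul,\infty)$.

\subsection{A planar agent}\label{sec:planar}
Consider
\[
\left\{\begin{array}{l}
\dot z=(1-z^2-s^2)(z+2)\\
\dot s=z-s+u.
\end{array}\right.
\]
The disc of radius $6$ centred at $(-2,-2)$ is a trapping region, since $1-z^2-s^2\leqslant-1$ on its boundary. The equilibria are $(-2,-2)$ and $\pm(1,1)/\sqrt2$. The variational system is controllable unless $J_{12}=-2s(z+2)$ vanishes identically along the trajectory. No free trajectory has $s\equiv0$, so this happens only on the line $z=-2$, where $J_{11}\leqslant-3$. Statement 2) holds, and Problem~\ref{pro} is solvable, for every $\alpha<3$.

No linear coupling $k=k_zz+k_ss$ solves it. At $\pm(1,1)/\sqrt2$, the determinant of $J-\lambda B\,\partial k/\partial y$ is $J_{11}(\lambda k_z-\lambda k_s-2)$, and $J_{11}$ has opposite signs at these two points.

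Moreover, no continuous coupling gives global consensus, even for $N=2$. The function
\[
y=(z,s)\mapsto z-s-\tfrac\lambda2\big(k(y)-k(-y)\big)
\]
is odd, so it vanishes at some point $y$ of the unit circle. Then $x_1=y$, $x_2=-y$ is an equilibrium of the formation.

\subsection{A circle of equilibria}
For $z\in\R^2$ and $z^\perp=(-z_2,z_1)$, consider
\[
\left\{\begin{array}{l}
\dot z=(1-\|z\|^2)z+sz^\perp\\
\dot s=-s+u,
\end{array}\right.
\]
with the trapping region $(\|z\|^2-1)^2+s^2\leqslant1/4$. In polar coordinates, the radius converges to $1$ and its variation decays exponentially. The angle and $s$ form a controllable linear system. So statement 2) holds with $\alpha=0$.

However, every point of the circle $\|z\|=1$, $s=0$ is an equilibrium. Any $C^1$ coupling $k$ has a maximum on this circle. At that point the tangent to the circle is annihilated by both $J$ and $\partial k/\partial y$, so Problem~\ref{pro} has no solution.

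\section{Conclusion}
For polynomial agents with a constant input matrix, on a trapping region with finitely many equilibria, the existence of a diffusive coupling that gives local exponential consensus is equivalent to a convex condition on one agent. Under these hypotheses, restricting the controller to the formation structure of \cite{ms} costs nothing in solvability or in the achievable rate. We have given no bound on the degrees of $W$ and $k$, and no lower bound on the radius $r$ beyond its independence of the network. Such estimates, and a characterisation of the underactuated agents that admit global consensus, remain open.

\end{document}
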